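\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}\newcommand{\N}{\mathbb N}
\newcommand{\bS}{\mathbb S}\newcommand{\cE}{\mathcal E}
\newcommand{\eee}{{\rm e}}\newcommand{\ii}{{\rm i}}\newcommand{\dd}{{\rm d}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Real zeros from exponential profiles:\\ a sharp convexity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of exponential profiles of Jalowy, Kabluchko and Marynych finds the limiting zeros of polynomials that are already known to be real-rooted. We show that a profile can itself force real zeros, in every degree. Let $U$ be real on $\R$ and analytic in the strip $|\Im v|<\pi$, with $\Re U''>0$ there, and put $g(s)=\inf_{v\in\R}(U(v)-sv)$. We prove that $\sum_{k\in\Z}\eee^{g(k)}z^k$, unless it vanishes identically, has only simple negative zeros in $\C\setminus\{0\}$, and we separate these zeros by explicit points. Together with the affine functions, these $U$ form the largest convex cone of convex functions that contains $\eee^{\pm v/2}$ and produces no nonreal zeros.

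As applications, we show that $\sum_k\eee^{\gamma n g(k/n)}z^k$ is real-rooted for all $n$ and all profiles $g$ of probability measures on $(-\infty,0)$ precisely when $\gamma\ge2$. We also obtain a common generalization of Wiman's theorem on Mittag-Leffler functions and of the recent theorem of Kabluchko and Marynych that $\sum_k\binom nk^\gamma z^k$ and $\sum_k z^k/k!^\gamma$ have only real zeros for $\gamma\geq2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Suppose that the coefficients of $P_n(z)=\sum_{k=0}^n a_{k:n}z^k$ behave like $\exp(ng(k/n)+o(n))$. If all zeros are real and nonpositive, then the exponential profile $g$ determines their limiting distribution \cite{JKM1}. In \cite{JKM2} this is worked out for many classical families. Real-rootedness is an input to the method, and it has to be established separately for each family. The two conjectures of \cite{JKM2} concern families for which the profile was known and this input was missing.

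Real-rootedness cannot follow from logarithmic asymptotics alone, since changing coefficients by bounded factors can destroy it. It does make sense to ask about the polynomial $\sum_k\eee^{ng(k/n)}z^k$, which has no error term, and more generally about $\sum_k\eee^{g(k)}z^k$ for a concave function $g$. We give a sufficient condition on $g$ for such a series to have only real zeros. The condition is exact rather than asymptotic, and it is optimal among conditions that are stable under addition of potentials.

\section{A short recap on profiles and potentials}

\subsection{Definitions}
For a probability measure $\mu$ on $(-\infty,0)$, the normalized logarithmic potential and the profile are, as in \cite{JKM1,JKM2},
\[
\Psi(t)=\int\log\frac{t-z}{1-z}\,\mu(\dd z),\quad t\in\C\setminus(-\infty,0],\qquad
g_\mu(\alpha)=\inf_{v\in\R}\bigl(\Psi(\eee^v)-\alpha v\bigr),\quad \alpha\in[0,1].
\]
In the variable $v=\log t$, the slit plane becomes the strip $\bS:=\{v\in\C:|\Im v|<\pi\}$. We allow any convex function in place of $\Psi(\eee^v)$.

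\begin{definition}
For a convex function $U:\R\to\R$, put
\[
g_U(s):=\inf_{v\in\R}\bigl(U(v)-sv\bigr)\in[-\infty,\infty),\qquad F_U(z):=\sum_{k\in\Z}\eee^{g_U(k)}z^k .
\]
\end{definition}

Since $g_U(k)\le U(v)-kv$ for every $v$, the series converges on $\C\setminus\{0\}$. We only count zeros of $F_U$ in this set. If $U'$ is bounded, then $F_U$ is a Laurent polynomial.

\subsection{Horizontally convex potentials}
\begin{definition}
A function $U:\R\to\R$ is \emph{horizontally convex} if it extends analytically to $\bS$ and $\Re U''>0$ on $\bS$.
\end{definition}

Thus $\Re U$ is convex on every horizontal line in $\bS$. The class is closed under sums, positive multiples, translations, the addition of affine functions, and the dilations $U(v)\mapsto U(v/\gamma)$ with $\gamma\ge1$. Harnack's inequality gives $|U''(v)|\le C/(\pi-|\Im v|)$ for bounded $\Re v$, so $U$ is continuous on the closed strip. We define
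\begin{equation}\label{eq:phi}
I:=U'(\R),\qquad \phi(u):=\frac1\pi\Im U(u+\ii\pi)=\frac1\pi\int_0^\pi\Re U'(u+\ii y)\,\dd y .
\end{equation}
The function $\phi$ is strictly increasing. We shall see that it maps $\R$ onto the open interval $I$.

\section{Overview of the main results}

\begin{theorem}[Horizontal convexity implies real zeros]\label{theo:main}
Let $U$ be horizontally convex and suppose that $F_U\not\equiv0$. Then all zeros of $F_U$ are negative and simple. More precisely, for $m\in I\cap\Z$ define $u_m$ by $\phi(u_m)=m$. Then
\begin{equation}\label{eq:signs}
(-1)^mF_U(-\eee^{u_m})>0,
\end{equation}
and each of the intervals into which the points $-\eee^{u_m}$ divide $(-\infty,0)$ contains at most one zero.
\end{theorem}

The proof exhibits $F_U$ as a limit of Laurent polynomials with negative zeros. By \cite{ASW}, it follows that $(\eee^{g_U(k)})_{k\in\Z}$ is a P\'olya frequency sequence, that is, all its Toeplitz minors are nonnegative. Ordinary convexity of $U$ gives the minors of order two, and horizontal convexity gives those of all orders.

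\begin{theorem}[Real zeros imply horizontal convexity]\label{theo:converse}
For a convex function $U:\R\to\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item $U$ is affine or horizontally convex.
\item For all $n\in\N$ and $\alpha,\beta>0$, the function $F_W$ with $W(v)=n(U(v)+\alpha\eee^{v/2}+\beta\eee^{-v/2})$ has only real zeros.
\end{enumerate}
\end{theorem}

Hence no larger convex cone of convex functions is free of nonreal zeros. In particular, the half-width $\pi$ in Theorem~\ref{theo:main} cannot be reduced. We do not claim that horizontal convexity is necessary for a single function $F_U$ to have real zeros.

Table~\ref{tab} lists some consequences. The first row is the case covered by Jacobi's triple product. The first three rows follow by computing $U''$, and the others are proved in Section~\ref{sec:examples}.

\begin{table}[ht]\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
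Potential $U(v)$ & Coefficient $\eee^{g_U(k)}$ & Condition\\\hline
$cv^2/2$ & $\eee^{-k^2/(2c)}$ & $c>0$\\\hline
$\gamma\eee^{v/\gamma}$ & $(\eee/k)^{\gamma k}$, $k\ge0$ & $\gamma\ge2$\\\hline
$\log\mathbb E\,\eee^{v\xi}$ & $\inf_v\mathbb E\,\eee^{v(\xi-k)}$ & $\xi$ nonconstant, infinitely divisible, jumps in $[-\frac12,\frac12]$\\\hline
$n\Psi(\eee^v)$ & $\eee^{ng_\mu(k/n)}$ & potential of $\mu$ at $-\eee^u$ convex in $u\in\R$\\\hline
$n\gamma\Psi(\eee^{v/\gamma})$ & $\eee^{\gamma ng_\mu(k/n)}$ & any $\mu$ on $(-\infty,0)$, $\gamma\ge2$\\\hline
Legendre transform & $\prod_j\Gamma(\lambda_jk+\beta_j)^{-\gamma_j}$ & $|\lambda_j|\gamma_j\ge2$, all $\lambda_jk+\beta_j>0$\\\hline
\end{tabular}
\vspace{2mm}
\caption{Some sequences whose generating functions have only real zeros.}\label{tab}
\end{table}

The closest earlier result is due to Kabluchko and Marynych \cite{KM}. They proved the conjecture of \cite{JKM2} that $\sum_k\binom nk^\gamma z^k$ is real-rooted for all real $\gamma\ge2$, and the same for the Le Roy function $\sum_kz^k/k!^\gamma$. Their argument is an energy inequality for powers of $z\,\dd/\dd z$, tailored to these coefficients. They also obtain interlacing in $n$ and results for $\gamma<2$, which we do not treat. The classical coefficient criterion of Hutchinson \cite{Hut} requires $a_k^2\ge4a_{k-1}a_{k+1}$, whereas in Theorem~\ref{theo:main} these quotients may be arbitrarily close to $1$.

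The proof of Theorem~\ref{theo:main} has three steps. When $U''(u_m)$ is small, one term of the series outweighs its neighbours, as in \cite{Hut}. Otherwise we write the sum as a contour integral in the manner of Lindel\"of \cite{Lin}, and integrate by parts to obtain a main term whose integrand has nonnegative real part. Finally we bound the remaining terms uniformly in $U$. This last step needs explicit constants, because the error terms do not tend to zero uniformly over the class. All decimals below come from elementary functions and exponential integrals, rounded in the safe direction.

\section{Classical profiles}\label{sec:examples}

\subsection{Profiles of probability measures}
\begin{theorem}\label{theo:measure}
Let $\mu$ be a probability measure on $(-\infty,0)$ such that
\[
u\mapsto\int\log\frac{|\eee^u+z|}{1-z}\,\mu(\dd z)
\]
is finite and convex on $\R$. Then $P_n(z)=\sum_{k=0}^n\eee^{ng_\mu(k/n)}z^k$ is real-rooted for every $n\ge2$. Its zeros are separated by the $m/n$-quantiles of $\mu$, $0<m<n$. In particular, their empirical distribution is within Kolmogorov distance $1/n$ of $\mu$, a missing zero being placed at $-\infty$.
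\end{theorem}

\begin{remark}
The log-Cauchy law of the Eulerian polynomials \cite{JKM2} satisfies the hypothesis. Its potential at $-\eee^u$ is $\log(1+\eee^u)-\frac12\log(u^2+\pi^2)$, with second derivative
\[
\frac1{4\cosh^2(u/2)}-\frac{\pi^2-u^2}{(\pi^2+u^2)^2}.
\]
This is positive, as one sees by treating $|u|\le2$, $2\le|u|\le\pi$ and $|u|\geq\pi$ separately. A law whose support omits an interval of $(-\infty,0)$ never satisfies the hypothesis, since its potential is strictly concave there.
\end{remark}

\begin{proof}
Fix $\delta>0$ and $z<0$. The second difference of $v\mapsto\log|\eee^v-z|$ with real step $\delta$ is the Poisson integral in $\bS$ of its boundary values. As $z$ varies, these boundary values are translates of one integrable function. By Fubini's theorem, the second difference of $\Re\Psi(\eee^v)$ is therefore also the Poisson integral of its boundary values, which are nonnegative by assumption.

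Thus $U(v)=n\Psi(\eee^v)$ satisfies $\Re U''\ge0$. The inequality is strict because $U''>0$ on $\R$. We have $F_U=P_n$, $I=(0,n)$ and $\phi(u)=n\mu((-\eee^u,0))$, so Theorem~\ref{theo:main} applies.
\end{proof}

\subsection{Real powers of a profile}
\begin{theorem}\label{theo:powers}
Let $\gamma>0$. The polynomial $\sum_{k=0}^n\eee^{\gamma ng_\mu(k/n)}z^k$ is real-rooted for every $n\geq2$ and every probability measure $\mu$ on $(-\infty,0)$ if and only if $\gamma\ge2$.
\end{theorem}

\begin{remark}
Let $P$ be a polynomial with negative zeros and positive coefficients $a_k$. The theorem shows that the powers $\gamma\ge2$ of the Chernoff bounds $\inf_{t>0}t^{-k}P(t)\geq a_k$ are the coefficients of a real-rooted polynomial. It does not decide which powers of the $a_k$ themselves have this property; for that question see \cite{WZ} and \cite[Section~1.2]{KM}.
\end{remark}

\begin{proof}
The polynomial is $F_{nW}$ with $W(v)=\gamma\Psi(\eee^{v/\gamma})$. Putting $t=\eee^{v/\gamma}$, we have
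\[
W''(v)=\frac1\gamma\int\frac{\mu(\dd z)}{2+t/|z|+|z|/t}.
\]
If $\gamma\ge2$ and $v\in\bS$, then $\Re t>0$. Hence $\Re W''>0$, and Theorem~\ref{theo:main} applies.

If $\gamma<2$, let $\mu=\frac12(\delta_{-A}+\delta_{-1/A})$. Then $W''(\ii\gamma\theta)=0$ when $\cos\theta=-2/(A+A^{-1})$. For large $A$ this zero lies in $\bS$, and Lemma~\ref{lem:necessary} below yields nonreal zeros for infinitely many $n$.
\end{proof}

\subsection{Le Roy, Mittag-Leffler and binomial coefficients}
\begin{theorem}\label{theo:gamma}
Let $\lambda_j,\beta_j,\gamma_j$, $1\le j\le p$, be real numbers with $|\lambda_j|\gamma_j\ge2$ for all $j$. Suppose that $I=\{s\in\R:\lambda_js+\beta_j>0\text{ for all }j\}$ contains an integer. Then all zeros in $\C\setminus\{0\}$ of
\[
\sum_{k\in I\cap\Z}\frac{z^k}{\prod_{j=1}^p\Gamma(\lambda_jk+\beta_j)^{\gamma_j}}
\]
are negative and simple.
\end{theorem}

\begin{remark}
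In particular, the function $\sum_{k\ge0}z^k/\Gamma(\lambda k+\beta)^\gamma$ studied in \cite{GRM} has only real zeros if $\lambda\gamma\ge2$ and $0<\beta\le\lambda$. The case $\gamma=\beta=1$ is Wiman's theorem \cite{Wim}; for $\gamma=1$ a wider range of $\beta$ is known, see \cite{PS}. The case $\lambda=\beta=1$ is the Le Roy theorem of \cite{KM}. Taking $p=2$ gives $\sum_k\binom{M}{\lambda k+\beta}^\gamma z^k$, summed over $-1<\lambda k+\beta<M+1$, for real $M\geq0$ and $\lambda\gamma\ge2$ with $\lambda>0$. This contains the polynomials $\sum_k\binom nk^\gamma z^k$, $\gamma\geq 2$.
\end{remark}

\begin{proof}
Let $g(s)=-\sum_j\gamma_j\log\Gamma(\lambda_js+\beta_j)$ for $\Re s\in I$, and let
\[
v(s)=-g'(s)=\sum_j\gamma_j\lambda_j\psi(\lambda_js+\beta_j),
\]
where $\psi$ is the digamma function. Denote by $\Omega$ the component of $\{s:\Re s\in I,\ |\Im v(s)|<\pi\}$ containing $I$. The imaginary part of each summand has the sign of $\Im s$. Hence $|\Im\psi(\lambda_js+\beta_j)|<\pi/2$ on $\Omega$ for every $j$, and Lemma~\ref{lem:digamma} gives $\Re v'>0$ on $\Omega$.

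The map $v:\Omega\to\bS$ is proper. Indeed, $v$ has poles at the finite endpoints of $I$. On the rest of the vertical lines through these endpoints we have $|\Im v|>\pi$, because $\Im\psi(\ii y)=\frac1{2y}+\frac\pi2\coth\pi y$. As $s\to\infty$, either $|v|\to\infty$ (if all $\lambda_j$ have the same sign) or $|\Im v|\to\frac\pi2\sum_j\gamma_j|\lambda_j|>\pi$.

Thus $v$ is a covering of $\bS$ and hence biholomorphic. Let $S$ be its inverse and put $U(v)=g(S(v))+vS(v)$. Then $U'=S$, so $U$ is horizontally convex. Moreover, $g_U=g$ on $I$ and $g_U=-\infty$ elsewhere. Theorem~\ref{theo:main} completes the proof.
\end{proof}

\section{Proof of the criterion}

\subsection{Reduction to one inequality}
For $\tau\in\R$ let
\[
S_\tau(v)=\frac2\pi\arctan\eee^{(v-\tau)/2},\qquad S_\tau'(v)=\frac1{2\pi\cosh((v-\tau)/2)}.
\]
We write points of the upper half of the closed strip as $v=r+\ii(\pi-\eta)$, $0\le\eta\le\pi$, and put $x=|r-\tau|$ and
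\[
\vartheta=\vartheta(x,\eta):=\frac1\pi\arctan\frac{\sin(\eta/2)}{\sinh(x/2)} .
\]
Then
\begin{equation}\label{eq:Stau}
\Re S_\tau(v)=\begin{cases}\vartheta,&r<\tau,\\1-\vartheta,&r>\tau,\end{cases}
\qquad
\Im S_\tau(v)=\frac1\pi\operatorname{artanh}\frac{\cos(\eta/2)}{\cosh(x/2)} .
\end{equation}

Call $U$ \emph{regular} if $U''=\int S_\tau'\,\nu(\dd\tau)$, where $\nu\ne0$ is a positive measure with a smooth, compactly supported density. In that case $U$ is smooth on the closed strip, and $\Re U''(r+\ii\pi)\,\dd r=\nu(\dd r)$. By the Herglotz representation in the half-plane $\Re\eee^{v/2}>0$, every horizontally convex function is a locally uniform limit of regular ones.

For regular $U$ we write $S=U'$ and $a_k=\eee^{g_U(k)}$. The formulas above give
\begin{equation}\label{eq:harnack}
\eee^{-|r|/2}\le\frac{U''(r)}{U''(0)}\le\eee^{|r|/2},\qquad \Im S(v)\ge2\cos(\eta/2)\,U''(r).
\end{equation}

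\begin{proposition}\label{prop:key}
If $U$ is regular and $U(\ii\pi)=0$, then $F_U(-1)\ge10^{-4}$.
\end{proposition}

We first record what the normalization $U(\ii\pi)=0$ says about $S$. Let
\[
\chi(x):=\frac1\pi\int_0^\pi\vartheta(x,\eta)\,\dd\eta=\frac4{\pi^2}\sum_{j\text{ odd}}\frac{\eee^{-jx/2}}{j^2}.
\]
Since $\phi(0)=0$, formula~\eqref{eq:phi} gives
\begin{equation}\label{eq:S}
S(v)=\int_{\tau>0}\bigl(S_\tau(v)-\chi(\tau)\bigr)\nu(\dd\tau)+\int_{\tau<0}\bigl(S_\tau(v)-1+\chi(|\tau|)\bigr)\nu(\dd\tau).
\end{equation}
With $\zeta=\eee^{-x/2}$, we have
\[
\frac4{\pi^2}\Bigl(\zeta+\frac{\zeta^3}9\Bigr)\le\chi(x)\le\frac\zeta2\le\frac2\pi\arctan\zeta,
\qquad (1+\zeta^2)\arctan\zeta\le\zeta+\frac23\zeta^3 .
\]
Therefore $0\le\frac2\pi\arctan\zeta-\chi(x)\le(2-\frac4\pi)\frac{\zeta}{\pi(1+\zeta^2)}$. Together with \eqref{eq:S}, these bounds yield
\begin{equation}\label{eq:S0}
|S(0)|\le0.727\,U''(0),\qquad S(r)>0\quad\text{for }r\ge1 .
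\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main}, given Proposition~\ref{prop:key}]
Let $U$ be regular. Then $I$ is bounded and $\phi(\R)=I$. For $m\in I\cap\Z$, the function $U(v+u_m)-mv-\Re U(u_m+\ii\pi)$ vanishes at $\ii\pi$. Applying Proposition~\ref{prop:key} to it gives
\begin{equation}\label{eq:quant}
(-1)^mF_U(-\eee^{u_m})\ge10^{-4}\,\bigl|\eee^{U(u_m+\ii\pi)}\bigr| .
\end{equation}
The only possible exponents of $F_U$ are the integers in $I$ and the endpoints of $I$. Hence the sign changes in \eqref{eq:quant}, together with the signs at $0$ and $\infty$, account for all zeros. This proves the theorem for regular $U$.

Now let $U$ be horizontally convex. Choose regular $U_j\to U$ such that $g_{U_j}(k)\to g_U(k)$ for every $k\in\Z$. This is automatic if $I=\R$. In general we first approximate $U$ by $U+\varepsilon v^2$ and use a diagonal sequence. The bound on $U''$ preceding \eqref{eq:phi} is uniform in $j$, so $U_j\to U$ locally uniformly on the closed strip. Also $F_{U_j}\to F_U$ locally uniformly, since $g_{U_j}(k)\le U_j(v)-kv$ for all $v$.

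By \eqref{eq:harnack} and \eqref{eq:S0}, regular functions satisfy $|\phi-U'|\le0.727\,U''$ on $\R$, and $\phi-\frac2\pi U'$ is nondecreasing. Both properties pass to the limit, and they imply $\phi(\R)=I$. Consequently, the points $u_m$ of $U_j$ converge to those of $U$ for $m\in I$, and leave every compact set for $m\notin I$. Inequality \eqref{eq:quant} passes to the limit, and Hurwitz's theorem gives the remaining claims.
\end{proof}

For the rest of this section, $U$ is regular and $U(\ii\pi)=0$.

\subsection{Small curvature}
Suppose that $c:=U''(0)\le0.4$. Replacing $U(v)$ by $U(-v)$ if necessary, we may assume that $s_0:=S(0)\in[0,0.291]$. The numbers $a_k$ decrease as $k$ moves away from $\pm1$, so $F_U(-1)\ge a_0-a_1-a_{-1}$.

Integrating the bound $U''(r)\le0.4\,\eee^{|r|/2}$ twice gives
\[
a_{\pm1}\le\eee^{U(0)-L(1\mp s_0)},\qquad L(d):=2(d+0.8)\log(1+d/0.8)-2d .
\]
The function $\eee^{-L}$ is convex for $d\ge0.709$. Hence
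\[
a_1+a_{-1}\le\bigl(\eee^{-L(0.709)}+\eee^{-L(1.291)}\bigr)\eee^{U(0)}\le0.847\,\eee^{U(0)}.
\]
Similarly, the bound $U''(r)\ge c\,\eee^{-|r|/2}$ gives, with $q=s_0/(2c)\le0.364$,
\[
a_0\ge\exp\bigl(U(0)-4c\,[q+(1-q)\log(1-q)]\bigr)\ge0.885\,\eee^{U(0)} .
\]
The function $y\mapsto\Re U(\ii y)$ is even and concave, so $U(0)\ge0$. Thus $F_U(-1)\ge0.03$.

From now on we assume that $U''(0)\ge0.4$. By \eqref{eq:harnack},
\begin{equation}\label{eq:height}
\Im S(v)\ge0.8\cos(\eta/2)\,\eee^{-r/2},\qquad r\ge0 .
\end{equation}

\subsection{A contour formula}
Put
\[
t=v-\ii\pi=r-\ii\eta,\qquad X=\eee^{U(v)-tS(v)},\qquad w=\eee^{2\pi\ii S(v)} .
\]
Then $\dd X=-tX\,\dd S$ and $X=1+O(t^2)$. Moreover, $|w|<1$ for $0<\Im v\le\pi$. A \emph{contour} is a piecewise smooth path $\Gamma$ from $v=\ii\pi$ to a real point $v=R\ge8$ that otherwise stays in $0<\Im v\le\pi$. For such a path we set
\begin{align*}
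N&:=\frac12\sum_{k>S(R)}(-1)^k\bigl(\eee^{U(R)-kR}-a_k\bigr),\\
T_+&:=\Re\biggl[\frac1{R-\ii\pi}+\int_\Gamma\frac{1-X}{t^2}\,\dd t-\int_\Gamma\sum_{m\ge1}\frac{Xw^m}{(t-2\pi\ii m)^2}\,\dd t\biggr]-N .
\end{align*}
Throughout, a subscript $-$ denotes the corresponding quantity for the reflected function $U(-v)$, whose measure is the reflection of $\nu$.

\begin{lemma}\label{lem:contour}
The number $T_+$ does not depend on $\Gamma$, and $F_U(-1)=2(T_++T_-)$.
\end{lemma}

\begin{proof}
By continuity we may assume that $S(R)\notin\Z$. Define
\[
T_+^*:=\Re\int_\Gamma\frac{X\,\dd S}{1-w}+\frac12\sum_{k>S(R)}(-1)^ka_k .
\]
On the real axis, $X/(1-w)=\ii\,\eee^{g_U(S)}/(2\sin\pi S)$ is purely imaginary. Passing above the pole $S=k$ from left to right contributes $\frac12(-1)^ka_k$. Hence $T_+^*$ does not depend on $\Gamma$. The reflection $v\mapsto-\bar v$ shows that $T_+^*+T_-^*=\frac12F_U(-1)$.

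From $\dd(Xw^m)=-(t-2\pi\ii m)Xw^m\,\dd S$ we obtain
\[
\frac{X\,\dd S}{1-w}=\dd B+\frac{1-X}{t^2}\,\dd t-\sum_{m\ge1}\frac{Xw^m\,\dd t}{(t-2\pi\ii m)^2},
\qquad B:=\frac{1-X}t-\sum_{m\ge1}\frac{Xw^m}{t-2\pi\ii m}.
\]
At $v=R$ we use the Fourier series
\[
\sum_{j\text{ odd},\,j\in\Z}\frac{\eee^{\ii\pi js}}{R-\ii\pi j}=\sum_{k>s}(-1)^k\eee^{-R(k-s)},\qquad s\notin\Z,
\]
which gives $\Re B(R)=\Re\frac1{R-\ii\pi}-\frac12\sum_{k>S(R)}(-1)^k\eee^{U(R)-kR}$. Thus $T_+=T_+^*+\Re B(\ii\pi)$. Finally, $\Re B(\ii\pi)=\sum_{m\geq1}\Im w(\ii\pi)^m/(2\pi m)$ changes sign under the reflection, which conjugates $w(\ii\pi)$.
\end{proof}

Suppose that $\Gamma$ begins with an arc $\Gamma_0$, ending at $t=t_0$, along which $\dd t/t^2$ is positive. Then
\begin{equation}\label{eq:master}
T_+\ge\int_{\Gamma_0}(1-|X|)\frac{\dd t}{t^2}+\Re\frac1{t_0}-\int_{\Gamma\setminus\Gamma_0}|X|\frac{|\dd t|}{|t|^2}-\int_\Gamma|X|H\,|\dd t|-N,
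\end{equation}
where
\[
H:=\sum_{m\ge1}\frac{|w|^m}{r^2+(2\pi m+\eta)^2}\le\frac{|w|}{24}.
\]
We shall use three bounds repeatedly:
\begin{equation}\label{eq:three}
N\le0.501\,|X(R)|,\qquad
\int_0^\pi\Bigl(\frac1{|t|^2}+H\Bigr)\Big|_{r=R}\dd\eta\le\frac\pi{4R}+\frac\pi{2R^2},\qquad
\int_0^4H\big|_{\eta=0}\,\dd r\le0.022 .
\end{equation}
For the first, drop the odd $k$ and note that $0\le a_k\le\eee^{U(R)-kR}=|X(R)|\eee^{-R(k-S(R))}$. The second integral is at most that of the decreasing function $(R^2+\xi^2)^{-1}$ over $\bigcup_{m\ge0}[2\pi m,2\pi m+\pi]$. This exceeds the integral over the complement in $(0,\infty)$ by at most $\pi/R^2$. By \eqref{eq:height}, the third integral is at most $\sum_{m\ge1}E_1(0.68m)/(2\pi^2m^2)<0.0217$, where $E_1(y)=\int_y^\infty\eee^{-s}\,\dd s/s$.

The quantity $\cE:=-\log|X|$ is linear in $\nu$. For $r\ge0$ we have
\[
\cE(r,0)=M(r):=\int_0^r\tau\,\nu(\dd\tau),\qquad \partial_\eta\cE=r\,\partial_\eta\Re S-\eta\Re S' .
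\]
Put $J(x,\eta):=\int_0^\eta\eta'\,|\partial_x\vartheta(x,\eta')|\,\dd\eta'$. By \eqref{eq:Stau},
\begin{equation}\label{eq:K}
\cE=\int K\,\nu(\dd\tau),\qquad
K=\begin{cases}r\vartheta-J,&\tau>r,\\ \tau_+-r\vartheta-J,&\tau<r,\end{cases}
\end{equation}
where $\tau_+=\max(\tau,0)$. Lower bounds for $K$ are collected in Lemma~\ref{lem:K}.

\subsection{A bound for one side}
Define
\begin{gather*}
\kappa_+=\nu([0,4]),\qquad \Lambda_+=\int_{\tau>4}\eee^{-\tau/2}\nu(\dd\tau),\qquad \sigma_+=\int_{\tau>0}\chi(\tau)\,\nu(\dd\tau),\\
\varrho_+=\eee^{-M(4)},\qquad G_+(r)=\int_0^r\eee^{-M(\tau)}\nu(\dd\tau).
\end{gather*}
As a function of the mass $\nu([0,\tau])$, the quantity $M(\tau)$ is convex and so lies below its chord. Hence
\begin{equation}\label{eq:G}
G_+(r)\ge\nu([0,r])\,\frac{1-\eee^{-M(r)}}{M(r)},\qquad\text{and in particular}\quad G_+(4)\ge\kappa_+\varrho_+ .
\end{equation}

\begin{lemma}\label{lem:side}
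We have
\[
T_+\ge G_+(4)-0.022-\varrho_+(0.113+\omega_+),
\]
where $0\le\omega_+\le0.525\,\eee^{-20\Lambda_+}$. If $\omega_+>0.024$, then also $\omega_+\le0.525\,\eee^{-3(2-\sigma_--\kappa_+)}$.
\end{lemma}

\begin{proof}
Put $Y(r)=\frac2\pi\int_{\tau\le4}\eee^{(\tau-r)/2}\nu(\dd\tau)$, and let $R$ be the least $r\ge8$ with $(r+2.55)Y(r)\le0.2$. Let $\Gamma_0$ be the segment $0\le r\le R$, $\eta=0$, and let $\Gamma$ continue vertically to $v=R$. An integration by parts shows that the first two terms of \eqref{eq:master} add up to at least $G_+(4)+\varrho_+/R$.

\vspace{1mm}\noindent{\sc The vertical segment.}
By Lemma~\ref{lem:K}(b,d), we have $|X|\le\varrho_+\eee^{0.2}$ there. By \eqref{eq:three}, the cost of this segment exceeds $\varrho_+/R$ by at most
\[
\varrho_+\Bigl(\eee^{0.2}\Bigl(\frac\pi{4R}+\frac\pi{2R^2}\Bigr)-\frac1R\Bigr)\le0.025\,\varrho_+ .
\]

\noindent{\sc The horizontal segment.}
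The part $r\le4$ costs at most $0.022$. For $4\le r\le R$ we have $|X|\le\varrho_+$. With $y=2\pi\Im S$, the inequality $r^2+4\pi^2m^2\ge4\pi mr$ gives
\[
H\le\frac{-\log(1-\eee^{-y})}{4\pi r}\le\frac{0.77}{4\pi r\sqrt y}.
\]
For the last step, use $1-\eee^{-y}\ge y\eee^{-y/2}$ if $y\le1$ and $-\log(1-\eee^{-y})\le(\eee^y-1)^{-1}$ if $y\ge1$.

Let $Q(R)=\int_4^R\eee^{(r-R)/4}\,\dd r/r$. Then $Q'=1/R-Q/4$ and $Q(8)<0.415$, so $Q\le0.432$ on $[8,11]$. For $R\ge11$, the function $1.6/\sqrt{R+2.55}$ is a supersolution of this equation. Hence $Q(R)\le1.6/\sqrt{R+2.55}$ for all $R\ge8$.

If $R>8$, then \eqref{eq:Stau} gives $\Im S\ge Y(r)=\frac{0.2}{R+2.55}\eee^{(R-r)/2}$, and therefore
\[
\int_4^RH\,\dd r\le\frac{0.77\cdot1.6}{4\pi\sqrt{0.4\pi}}<0.088 .
\]
If $R=8$, then \eqref{eq:height} bounds the same integral by $\frac{0.77\cdot0.415}{4\pi\sqrt{1.6\pi\eee^{-4}}}<0.084$.

\vspace{1mm}\noindent{\sc The term $N$.}
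It remains to estimate $\omega_+:=\max(N,0)/\varrho_+$. Let $j$ be the least even integer greater than $S(R)$. By \eqref{eq:S0}, $j\ge2$. Put
\[
d=j-S(R),\qquad \hat a=\eee^{U(R)-jR}=|X(R)|\eee^{-Rd}.
\]
Then $N\le\frac12(\hat a-a_j)+10^{-6}\hat a$. Define
\[
\theta=\int_{\tau\le4}(1-S_\tau(R))\,\nu(\dd\tau),\qquad \theta'=\int_{\tau>4}S_\tau(R)\,\nu(\dd\tau),
\]
and note that $\theta\le Y(R)<0.019$. Lemma~\ref{lem:K}(b,d) and \eqref{eq:S} give
\[
|X(R)|\le\varrho_+\eee^{(R+2.55)\theta-3\theta'},\qquad 3\theta'\ge20\Lambda_+,\qquad d-\theta+\theta'\ge2-\sigma_--\kappa_+ .
\]

If $d\ge\theta$, then $\hat a\le\varrho_+\eee^{2.55\theta}\eee^{-3(d-\theta+\theta')}$, and $\eee^{2.55\theta}<1.0497$. Both claimed bounds for $\omega_+$ follow.

If $d<\theta$, then $j-S(r)\le Y(r)$ for all $r\ge R$. Integrating, we get $a_j\ge\hat a\,\eee^{-2Y(R)}$. Since $\hat a\le\varrho_+\eee^{0.2-20\Lambda_+}$, we conclude that $\omega_+\le0.024\,\eee^{-20\Lambda_+}$.
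\end{proof}

\subsection{Completion of the proof}
Lemma~\ref{lem:side} allows one of $T_\pm$ to be negative. We show that the other then compensates. Suppose, for a contradiction, that $T_++T_-\le10^{-4}$. By symmetry we may assume that $T_-\le T_+$. Put $D=-T_-$, so that $T_+\le D+10^{-4}$.

\vspace{2mm}\noindent{\sc Case I}, in which $D\le0.17$. Then $T_\pm\le0.171$, and we use only this symmetric information. By Lemma~\ref{lem:side},
\[
G_+(4)-C\varrho_+\le0.193
\]
holds with $C=0.638$, and it holds with $C=0.14$ if $\Lambda_+\ge0.15$.

Suppose that $\kappa_+\ge\kappa$, and write $M=M(4)$. Since $\kappa_+\geq M/4$, inequality \eqref{eq:G} bounds the left-hand side below by
\[
\max(\kappa,M/4)\frac{1-\eee^{-M}}M-C\eee^{-M}.
\]
On $[0,4\kappa]$ the derivative of this function changes sign at most once, from positive to negative. Beyond $4\kappa$ the function increases. So its minimum is attained at $M=0$ or $M=4\kappa$. The minimum is $0.212$ for $(\kappa,C)=(0.85,0.638)$, and it exceeds $0.197$ for $(\kappa,C)=(0.5,0.14)$. Therefore
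\[
\kappa_\pm\le0.85,\qquad\text{and}\qquad \kappa_\pm\le0.5\ \text{ if }\Lambda_\pm\ge0.15 .
\]
Now $0.4\pi\le\pi U''(0)\le\sum_\pm(\kappa_\pm/2+\Lambda_\pm)$. If both $\Lambda_\pm$ were at most $0.375$, the right-hand side would be at most $1.25<0.4\pi$. So we may assume that $\Lambda_+\ge\max(\Lambda_-,0.375)$, and then $\kappa_++\kappa_-\le1.35$.

Let $\Gamma$ be the polygon with vertices $t=0,\ 4,\ 4-\frac\ii2,\ 8-\frac\ii2,\ 8-\ii\pi$, and let $\Gamma_0=[0,4]$. By Lemma~\ref{lem:K}(a,c,e,g), the mass at $\tau\le4$ lowers $\cE$ by at most $0.322\,\eta\,(1.35+\Lambda_+)$ on the second and third sides, and by at most $0.161(1.35+\Lambda_+)$ on the fourth. Applying Lemma~\ref{lem:K}(c,f,g) to the mass at $\tau>4$, we obtain on these three sides, respectively,
\[
\cE\ge2.7\,\eta,\qquad \cE\ge\min\{1.35+1.25(r-4),\,4.59\},\qquad \cE\ge4.59 .
\]
For $r\ge4$ we have $|t|^{-2}+H\le\frac1{16}\coth2+\frac1{32}<0.0961$. Hence \eqref{eq:master} and \eqref{eq:three} give
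\[
T_+\ge\frac14-0.022-0.0961\Bigl(\frac{1-\eee^{-1.35}}{2.7}+\frac{\eee^{-1.35}}{1.25}\Bigr)-\eee^{-4.59}\bigl(0.0961\cdot1.41+0.123+0.501\bigr)>0.173 .
\]
This is a contradiction.

\vspace{2mm}\noindent{\sc Case II}, in which $D>0.17$. Write $D=0.66-0.49\lambda$, so that $\lambda<1$.

\vspace{1mm}\noindent\emph{Step 1: most of the mass lies on the right.}
Lemma~\ref{lem:side} for $T_-$, together with \eqref{eq:G}, gives $\omega_-\ge D-0.135+\kappa_-$. Thus $\omega_-=0.525-0.49\lambda'$, where $0\le\lambda'\le\lambda$ and $\kappa_-\le0.49(\lambda-\lambda')$. In particular $\omega_->0.024$. By convexity, $\log(0.525/\omega_-)\le2.71\lambda'$. The two bounds for $\omega_-$ in Lemma~\ref{lem:side} now yield
\begin{equation}\label{eq:step1}
\kappa_-+2.6\Lambda_-\le0.49\lambda,\qquad \sigma_+\ge2-0.904\lambda .
\end{equation}

\noindent\emph{Step 2: little of it lies in $[0,1]$.}
Put $b=D+0.136=0.796-0.49\lambda$. Suppose that $r\le1$ and $G_+(r)\le b$, and let $\bar\tau$ be the mean of $\nu$ on $[0,r]$. Then \eqref{eq:G} gives
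\begin{equation}\label{eq:near}
\nu([0,r])\le\frac{-\log(1-b\bar\tau)}{\bar\tau}\le b\,(1+\bar\tau),
\end{equation}
because $-\log(1-y)/y$ is convex and is less than $2$ at $y=0.796$. We shall also use the bounds
\begin{equation}\label{eq:chi}
\chi(\tau)\le\tfrac12(1-0.48\tau)\quad(0\le\tau\le1),\qquad \chi(\tau)\le0.425\,\eee^{-\tau/2}\quad(\tau\ge1).
\end{equation}
They hold because $\chi$ is convex, $\eee^{\tau/2}\chi(\tau)$ decreases, $\chi(0)=\frac12$ and $\chi(1)<0.2576$.

We claim that $G_+(1)\le b$. If $\Lambda_+\ge0.32$, then $\omega_+\le0.0009$, and the claim follows from Lemma~\ref{lem:side}. If $\Lambda_+<0.32$, then \eqref{eq:step1} and \eqref{eq:chi} give $\kappa_+\ge3.72-1.81\lambda$. Suppose that $G_+(r)=b$ for some $r<1$. By \eqref{eq:near}, we would have $\nu((r,4])\ge\kappa_+-2b>1$, so $G_+(4)\ge b+\varrho_+$. Lemma~\ref{lem:side} would then give $T_+\ge b-0.022>D+10^{-4}$. This proves the claim.

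Now \eqref{eq:near} with $r=1$ and \eqref{eq:chi} give $\int_0^1(1-\tau)\,\nu(\dd\tau)\le b$ and $\int_0^1\chi\,\dd\nu\le0.571\,b$. Combining these with \eqref{eq:step1}, we find
\begin{equation}\label{eq:step2}
\int_0^1(1-\tau)\,\nu(\dd\tau)+\kappa_-+2.6\Lambda_-\le0.8,\qquad
\Lambda:=\int_{\tau>1}\eee^{-\tau/2}\nu(\dd\tau)\ge3.63-1.47\lambda .
\end{equation}

\noindent\emph{Step 3: a curved contour.}
Let $\Gamma_0$ be the circular arc $t=(\xi+0.4\ii)^{-1}$, where $\xi$ decreases from $\infty$ to $0.8$. Along it $\dd t/t^2=|\dd\xi|$, $r\le1$ and $\eta\le r^2/2$. It ends at $t_0=1-\frac\ii2$, where $\Re(1/t_0)=0.8$. Let $\Gamma$ continue along straight lines to $8-\frac\ii2$ and $8-\ii\pi$.

By Lemma~\ref{lem:K}(a,c,e,g) and \eqref{eq:step2}, the mass at $\tau\le1$ lowers $\cE$ by at most $0.258\,\eta$ on the first two pieces, and by at most $0.129$ on the third. Applying Lemma~\ref{lem:K}(c,f,g) to the mass at $\tau>1$, we obtain on the three pieces, respectively,
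\[
\cE\ge\eta\,(0.315\Lambda r-0.258),\qquad
\cE\ge\Lambda\min\{0.194+0.357(r-1),1\}-0.129,\qquad
\cE\ge\Lambda-0.129 .
\]
By \eqref{eq:height}, we have $H\le0.007$ on the part of $\Gamma$ with $r\le2$, which has length less than $2.16$. On the rest of the horizontal piece we use $H\le1/24$. Inserting these bounds and \eqref{eq:three} into \eqref{eq:master} gives $T_+\ge\mathcal R(\Lambda)$. The function $\mathcal R$ is increasing and concave, since every bound for $|X|$ is the exponential of a nonincreasing affine function of $\Lambda$.

It suffices to estimate $\mathcal R$ at $\Lambda=3.63$ and $\Lambda=2.16$. Put
\[
\alpha=0.315\Lambda,\qquad A=\eee^{0.129-0.194\Lambda},\qquad p=0.357\Lambda/0.8 .
\]
On the arc, the lower bound for $\cE$ is at least $-0.003$. There we use $1-\eee^{-y}\ge y-0.51y^2$ together with
\[
\int_{0.8}^\infty r\eta\,\dd\xi=\frac14,\qquad \int_{0.8}^\infty\eta\,\dd\xi=\arctan\frac12,\qquad \int_{0.8}^\infty\eta^2\,\dd\xi<0.08 .
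\]
On the horizontal piece, $|t|^2\ge1.25(1+0.8(r-1))^2$. The continued fraction of $E_1$ gives
\[
\int_0^\infty\frac{\eee^{-ps}}{(1+s)^2}\,\dd s=1-p\,\eee^pE_1(p)\le\frac{p+2}{p^2+4p+2}.
\]
The minimum in the second bound for $\cE$ equals $1$ only for $r>3.25$. That part of the horizontal piece, the vertical piece and $N$ together cost at most $(0.381+0.123+0.501)\,\eee^{0.129-\Lambda}$. Altogether,
\[
\mathcal R(\Lambda)\ge0.8+\Bigl[\frac\alpha4-0.12-0.041(\alpha-0.258)^2\Bigr]-\frac{A(p+2)}{p^2+4p+2}-0.016-\frac{A\eee^{-0.8p}}{19.2\,p}-1.01\,\eee^{0.129-\Lambda}.
\]
Term by term, this yields
\begin{align*}
\mathcal R(3.63)&\ge0.8+0.133-0.184-0.016-0.005-0.031>0.69,\\
\mathcal R(2.16)&\ge0.8+0.042-0.327-0.016-0.019-0.133>0.34 .
\end{align*}
By concavity and \eqref{eq:step2}, we get $T_+\ge0.69-0.35\lambda>D+10^{-4}$, a contradiction.

\vspace{1mm}
Thus $T_++T_->10^{-4}$, and Proposition~\ref{prop:key} follows from Lemma~\ref{lem:contour}. \qed

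\section{Proof of the converse}
The idea is that the factor $\sqrt{W''}$ in Laplace's formula must continue analytically to every strip that is free of zeros.

\begin{lemma}\label{lem:necessary}
Let $W:\R\to\R$ be convex and not affine. If $F_{nW}$ has only real zeros for all large $n\in\N$, then $W$ extends analytically to $\bS$, and $W''$ has no zeros in $\bS$.
\end{lemma}

\begin{proof}
The coefficients of $F_{nW}$ are nonnegative, so $L_n(v):=\log F_{nW}(\eee^v)$ is analytic in $\bS$. We have
\[
F_{nW}(\eee^v)=\sum_{k\in\Z}\exp\bigl(n\,[g_W(k/n)+vk/n]\bigr).
\]
By Legendre duality, $L_n/n\to W$ locally uniformly on $\R$. Since $\Re L_n(v)\le L_n(\Re v)$, the functions $L_n/n$ are locally bounded in $\bS$. By Vitali's theorem, $W$ extends analytically to $\bS$.

Choose a compact real interval $\Delta$ on which $W''>0$. Laplace's method for sums gives, for every $p\in\N$ and uniformly on $\Delta$,
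\[
h_n:=L_n-nW-\tfrac12\log n=\tfrac12\log(2\pi W'')+\sum_{j=1}^{p-1}\frac{c_j(v)}{n^j}+O(n^{-p}).
\]
Choose $b_0,\dots,b_{p-1}$ with $\sum_ib_i=1$ and $\sum_ib_i2^{-ij}=0$ for $1\le j<p$, and put $\tilde h_n=\sum_ib_ih_{2^in}$. Then $\tilde h_{2n}-\tilde h_n$ is $O(n^{-p})$ on $\Delta$ and $O(n)$ on compact subsets of $\bS$.

Let $\mathcal D\supset\Delta$ be an open rectangle whose closure lies in $\bS$. By the two-constants theorem, there is $\epsilon>0$, independent of $p$, such that
\[
\tilde h_{2n}-\tilde h_n=O(n^{1-\epsilon(p+1)})\qquad\text{on }\mathcal D.
\]
For large $p$, the sequence $\tilde h_{2^j}$ therefore converges uniformly on $\mathcal D$ to an analytic function $h$. We have $\eee^{2h}=2\pi W''$ on $\Delta$, and hence on $\mathcal D$. Thus $W''\ne0$ on $\mathcal D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
Theorem~\ref{theo:main} shows that (a) implies (b). Assume (b), fix $\varepsilon>0$ and put $W=U+\varepsilon\cosh(v/2)$. By Lemma~\ref{lem:necessary}, the function $W$ is analytic in $\bS$, and
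\[
W''(v)+\alpha\eee^{v/2}+\beta\eee^{-v/2}\ne0\qquad\text{for all }v\in\bS\text{ and }\alpha,\beta\ge0 .
\]
For fixed $v$, the numbers $\alpha\eee^{v/2}+\beta\eee^{-v/2}$ fill the sector $|\arg z|\le|\Im v|/2$. Hence $W''$ omits $(-\infty,0]$, and $|\arg W''(v)|<\pi-|\Im v|/2$.

The function $\arg W''$ is bounded and harmonic, so the Phragm\'en--Lindel\"of principle gives $|\arg W''|\le\pi/2$. Letting $\varepsilon\to0$, we get $\Re U''\ge0$ on $\bS$. By the minimum principle, either $\Re U''>0$ or $U''\equiv0$.
\end{proof}

\appendix
\section{The kernel \texorpdfstring{$K$}{K}}
We use the notation of \eqref{eq:K}, with $r\ge0$, $0<\eta\le\pi$ and $x=|r-\tau|>0$. The function $\vartheta$ increases in $\eta$, is at most $\frac12$, and satisfies
\begin{equation}\label{eq:thetabounds}
\vartheta\le\frac2\pi\eee^{-x/2},\qquad \vartheta\le\frac\eta{2\pi\sinh(x/2)},\qquad \vartheta\le\frac1\pi\arctan\frac\eta x .
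\end{equation}

\begin{lemma}\label{lem:K}
The following bounds hold.
\begin{enumerate}[(a)]
\item If $\tau<r$, then $K\ge\tau_+(1-\vartheta)-\ell\ge\tau_+/2-\ell$. Here $\ell=\ell(\eta)\le1.28$, and $\ell\le0.322\,\eta$ for $\eta\le\frac12$.
\item We have $K\ge\tau_+-(r+2.55)\vartheta$ if $\tau<r$, and $K\ge(r-2.55)\vartheta$ if $\tau>r$.
\item If $\tau>r\ge2\eta$ and $\eta\le\frac12$, then $K\ge0.315\,\eta\,(r-\eta^2)\,\eee^{(r-\tau)/2}$.
\item If $r\ge8$ and $\tau>4$, then $K\ge0$. If also $\eta=\pi$, then $K\ge3S_\tau(r)\ge20\,\eee^{-\tau/2}$.
\item If $\tau<-4$, then $K\ge-2.6\cdot0.322\,\eta\,\eee^{\tau/2}$. For $r\ge4$ the factor $2.6$ can be omitted.
\item For $\eta=\frac12$ we have
\[
K\eee^{\tau/2}\ge\begin{cases}\min\{0.194+0.357(r-1),\,1\},&r,\tau\ge1,\\ \min\{4.36+3.34(r-4),\,13\},&r,\tau\ge4.\end{cases}
\]
\item Let $r=8$ and $\eta\ge\frac12$. Then $K\ge\tau_+-0.124\,\eee^{\tau/2}$ for $\tau<8$. Moreover, $K\eee^{\tau/2}\ge1$ for $\tau\ge1$, and $K\eee^{\tau/2}\ge13$ for $\tau\ge4$.
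\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mathsf a=\sinh(x/2)$, $\mathsf b=\sin(\eta/2)$ and $\zeta=\eee^{-x/2}$. Then
\[
P:=-\partial_x\vartheta=\frac{\mathsf b\cosh(x/2)}{2\pi(\mathsf a^2+\mathsf b^2)},\qquad
\partial_\eta\vartheta=\frac{\mathsf a\cos(\eta/2)}{2\pi(\mathsf a^2+\mathsf b^2)} .
\]
Since $\vartheta$ is harmonic, $\partial_xJ=\eta\,\partial_\eta\vartheta-\vartheta$. The product $\eta P$ increases with $\eta$. Hence $J$ is convex in $\eta$, and $J\le\eta^2P$.

(b) The function $\vartheta$ is concave in $\eta$, so $J/\vartheta$ increases with $\eta$. At $\eta=\pi$ we have $\vartheta=\frac2\pi\arctan\zeta\ge\zeta/2$ and $J=\int_x^\infty\vartheta\le4\zeta/\pi$. Thus $J\le\frac8\pi\vartheta\le2.55\,\vartheta$.

(a) We have $\partial_x(x\vartheta+J)=\eta\,\partial_\eta\vartheta-xP\le0$, because $\eta\cot(\eta/2)\le2\le x\coth(x/2)$. Therefore
\[
x\vartheta+J\le\ell(\eta):=J(0+,\eta)=\frac1{2\pi}\int_0^\eta\frac{\eta'\,\dd\eta'}{\sin(\eta'/2)} .
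\]
Since $r\le\tau_++x$, the bound for $K$ follows. The proof of (b) gives $\ell\le4/\pi$. For $\eta\le\frac12$, bound the integrand by its value at $\frac12$.

(c) Let $q=|1-\zeta^2\eee^{\ii\eta}|^{-1}$, so that $1\le q\le1/\sin\eta$. Then
\[
\vartheta=\frac1\pi\arcsin(2\zeta\mathsf bq)\ge\frac2\pi\zeta\mathsf bq,\qquad P\le\frac2\pi\zeta\mathsf bq^2 .
\]
As $\eta^2(1+q)\le2\eta\le r$, we obtain $K\ge\frac2\pi\zeta\mathsf b\,(rq-\eta^2q^2)\ge\frac2\pi\zeta\mathsf b\,(r-\eta^2)$. Finally, $\frac2\pi\mathsf b\ge0.315\,\eta$.

(d) Nonnegativity follows from (a) and (b). Let $\eta=\pi$. For $\tau>r$, the inequality $K\ge3S_\tau(r)$ follows from (b). For $\tau<r$ we have
\[
K-3S_\tau(r)=(\tau-3)(1-\vartheta)-(x\vartheta+J),\qquad \tau\ge\max(4,8-x).
\]
This is at least $3\cdot\frac12-1.28$ for $x\le2$, at least $2\cdot0.76-1.28$ for $2\le x\le3$, and at least $1-(x+3.55)\frac2\pi\eee^{-x/2}>0$ for $x\ge3$. By concavity of the arctangent, $S_\tau(r)\ge S_\tau(8)\ge\frac2\pi\eee^2\arctan(\eee^2)\,\eee^{-\tau/2}\ge6.75\,\eee^{-\tau/2}$.

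(e) By (b) and \eqref{eq:thetabounds}, $K\ge-0.3243\,\eta\,(r+2.55)\eee^{-r/2}\eee^{\tau/2}$. The function $(r+2.55)\eee^{-r/2}$ decreases for $r\geq0$.

(f) For $\tau>r$, use (c) and the tangents to the convex function $0.1575(r-\frac14)\eee^{r/2}$ at $r=1$ and $r=4$. For $\tau<r$, part (a) gives $K\eee^{\tau/2}\ge(\tau/2-0.161)\eee^{\tau/2}$. This is at least $13$ for $\tau\ge4$, at least $1$ for $\tau\ge1.4$, and at least $0.558$ for $\tau\ge1$. The last bound suffices when $r\le2$. If $r\ge2$ and $1\le\tau\le1.4$, then $\vartheta\le\frac1\pi\arctan\frac56<0.222$, and (a) gives $K\eee^{\tau/2}\ge0.617\,\eee^{1/2}>1$.

(g) The first claim follows from (b) and \eqref{eq:thetabounds}. By concavity, it gives $K\ge0.79$ for $1\le\tau\le7$ and $K\ge2$ for $4\le\tau\le7$. For $7\le\tau<8$, part (a) gives $K\ge2$. For $\tau>8$, we have $K\ge5.45\,\vartheta(x,\frac12)\ge5.45\cdot0.157\,\eee^{4-\tau/2}$, by (b) and the proof of (c).
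\end{proof}

\section{The digamma function}
\begin{lemma}\label{lem:digamma}
If $\Re s>0$ and $|\Im\psi(s)|<\pi/2$, then $\Re\psi'(s)>0$.
\end{lemma}

\begin{proof}
Let $s=\sigma+\ii y$; by symmetry we may assume that $y\ge0$. We use
\[
\Im\psi(s)=\sum_{n\ge0}\frac y{(n+\sigma)^2+y^2},\qquad \psi'(s)=\sum_{n\ge0}\frac1{(n+s)^2}.
\]
If $y\le\sigma$, the second series has positive real part. On the line $\sigma=\frac12$ we have $\Im\psi=\frac\pi2\tanh\pi y$ and $\Re\psi'=\frac{\pi^2}2\cosh^{-2}\pi y$. The minimum principle then gives $\Re\psi'>0$ for all $\sigma\ge\frac12$.

Put $h=\Re\psi'+\pi(\Im\psi-\pi/2)$. On the line $\sigma=\frac12$, we have $h=\frac{\pi^2}2\tanh\pi y\,(1-\tanh\pi y)>0$ for $y>0$. Moreover,
\[
\partial_\sigma h=-\sum_{n\ge0}\frac{2(n+\sigma)}{|n+s|^6}\Bigl[(n+\sigma)^2(1+\pi y)-y^2(3-\pi y)\Bigr].
\]
The maximum of $y^2(3-\pi y)/(1+\pi y)$ over $y>0$ is attained at $\pi y=\sqrt3$, and it is less than $0.38^2$. Hence $h>0$ for $0.38\le\sigma\le\frac12$ and $y>0$, which proves the lemma in this range.

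It remains to show that $\Im\psi>\pi/2$ when $\sigma\le0.38$ and $y\ge\sigma$. For $y\le0.38$, the first four terms of the series give $\Im\psi\ge\frac1{2y}+0.74y>1.59$. On the line $\sigma=0.38$, the function $\eee^{\pi y}(\Im\psi-\pi/2)$ has derivative $\eee^{\pi y}h>0$, so it stays positive for $y\ge0.38$. Since $\Im\psi$ decreases in $\sigma$, the proof is complete.
\end{proof}

\end{document}
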